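# Minimax Aggregation of Arbitrary Estimators of a Conditional Mean for Every Response Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study aggregation of $M$ bounded regression estimates over the generalized simplex of radius $c$, when the noise may depend on the covariates in an arbitrary way. Bunea and Nobel gave oracle inequalities for this problem, with leading constant one and additional logarithmic factors, for responses with an exponential moment. We determine the minimax remainder, up to universal constants, for every sample size $n$, every $M$, every $c\in[1,\infty]$ and every marginal distribution of the size of the response that has a finite mean. A single estimator, which knows neither $c$ nor this distribution, attains it. For $c=1$ and $M\le\sqrt n$ the remainder is of order $(M/n)\ln^2(e\sqrt n/M)$ under an exponential moment, and $(M/n)(n/M^2)^{2/(p+2)}$ under a moment of order $p>2$. The main tool is a bound on the distance from a heteroscedastic Gaussian vector to a polytope.

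## 1 Introduction

We observe an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the law of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $E|Y|<\infty$. Write $f(x)=E(Y\mid X=x)$ and $W=Y-f(X)$, and let $\|\cdot\|$ be the $L_2$ norm under the unknown law of $X$. We are given fixed base estimates $\mathcal F=\{F_1,\dots,F_M\}$. Set
$$F_\lambda=\sum_{j=1}^M\lambda_jF_j,\qquad \Lambda(c)=\{\lambda\in\mathbb R^M:|\lambda|_1\le c\},\qquad 1\le c\le\infty .$$
The problem is to find the smallest remainder $\psi$ for which some estimator satisfies
$$E\|\widehat F-f\|^2\le\inf_{\lambda\in\Lambda(c)}\|F_\lambda-f\|^2+\psi. \tag{1}$$
Bunea and Nobel [8] consider (1) under two conditions.

**(A1)** $|F_j|\le b$ for all $j$, and $|f|\le b$, for a known $b>0$.

**(A2)** $E\exp(|W|)\le L$.

Their Theorem 1 concerns a sequential exponentially weighted aggregate tuned to a fixed $c$. Part (b) gives a remainder of order $M\ln^3 n/n$. Part (a) states the order $M\ln n/n$, but requires (A2) to hold conditionally on $X$, as we explain in Section 3.2.

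The optimal remainder is well understood when the noise is controlled uniformly in $X$. For Gaussian noise it was found by Tsybakov [25], and adaptive versions appear in Rigollet and Tsybakov [24] and Wang et al. [28]. For bounded responses, Lecué [16] showed that least squares is optimal for convex aggregation, and Høgsgaard, Rebeschini and Wegel [12] showed that exponential weights are optimal for model selection. Under a bounded conditional second moment, the order $M/n$ was obtained by Audibert and Catoni [3] and by Mourtada, Vaškevičius and Zhivotovskiy [23], the latter building on Forster and Warmuth [10].

A condition such as (A2) restricts only the marginal law of the noise, so all the large responses may fall in one small region of the covariate space. Han and Wellner [11] showed that dependence of this kind can slow down least squares. The closest work to ours is that of Audibert [2, Sections 7 and 8]. For model selection among $M$ bounded functions, with $E|Y|^p$ bounded and $p\ge2$, he found the optimal order $(\ln M/n)^{p/(p+2)}$, using an estimator tuned to $p$. Other results on heavy tails use equivalence of norms on the model [22], conditional moments [15], a fixed design [5], or a known design distribution [17]. To our knowledge the optimal remainder in (1) has not been determined under (A2) or under a marginal $p$th moment.

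### 1.1 Overview and Motivation

We drop (A2) and identify the optimal remainder in (1) as an explicit functional $\Psi_n(M,c,Q)$ of the law $Q$ of $b\vee|Y|$. Theorem 1 shows that one estimator attains it for all $c$ and $Q$ at once. Theorem 2 gives a matching lower bound for each individual $Q$, even for estimators that know $c$ and $Q$.

The gain over existing bounds can be polynomial. Take $c=1$, $M=n^{1/4}$ and a bounded fourth moment. Audibert's estimator applied to a net of $\Lambda(1)$ gives $n^{-1/2}$ up to logarithms, and so does the $\sqrt{\ln M/n}$ bound of Juditsky and Nemirovski [13]. The optimal order is $n^{-7/12}$.

### 1.2 Outline

Section 2 defines $\Psi_n$ and treats the case $c=1$, where least squares suffices. Section 3 presents the general procedure, the two theorems and their corollaries. Appendix I develops the complexity bounds and proves the result of Section 2. Theorem 1 is proved in Appendix II, and Theorem 2 and the corollaries in Appendix III. Unless stated otherwise, $C$ is a universal constant that may change from line to line, and $|\cdot|$ denotes the Euclidean norm of a vector.

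## 2 Convex Aggregation Bound for a Least Squares Procedure

### 2.1 Aggregation Procedure 1: Fixed Radius

**Input:** The base estimates, the observations, and a nonempty closed convex set $\Lambda\subseteq\Lambda(1)$.

**Step 1:** Find a minimizer $\hat\lambda$ of $\sum_{i=1}^n(Y_i-F_\lambda(X_i))^2$ over $\Lambda$.

**Step 2:** Return $\widehat F=F_{\hat\lambda}$.

### 2.2 Performance Bound

Let $\xi=b\vee|Y|$ have law $Q$. For $1\le m\le M$ put
$$\kappa_m=\ln(eM/m),\qquad K_m=m\kappa_m,\qquad a_m=b\min\{1,c/\sqrt m\}.$$
The sequence $K_m$ is increasing, with $K_m\ge m$ and $K_M=M$. Define
$$H(a,\sigma)=E\Big[\min\Big\{\frac{a^2\xi^2}{\sigma^2},\,a\xi\Big\}I\{\xi\ge\sigma\}\Big]$$
and
$$\Psi_n(M,c,Q)=\max_{1\le m\le M}\ \sup_{\sigma\ge b}\ \min\Big\{a_m^2,\ \frac{\sigma^2K_m}{n},\ H(a_m,\sigma)\Big\}. \tag{2}$$

The three terms can be read as follows. A combination of $m$ orthogonal base estimates can have amplitude about $a_m$. Learning it at noise level $\sigma$ costs $\sigma^2K_m/n$. The tail of $Q$ can sustain that noise level on a region of probability about $H(a_m,\sigma)/a_m^2$.

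The functional $\Psi_n$ is nondecreasing in $c$ and constant for $c\ge\sqrt M$. Multiplying $c$ by $\beta\ge1$ multiplies it by at most $\beta^2$. Also $H(a,b)\ge a^2$ for $a\le b$. In particular, if $|Y|\le b$ then (2) reduces to the familiar rate $\max_m\min\{a_m^2,b^2K_m/n\}$.

**Proposition 1.** *Assume (A1) and $E|Y|<\infty$. Procedure 1 satisfies*
$$E\|\widehat F-f\|^2\le\min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+C\,\Psi_n(M,1,Q).$$

Together with Theorem 2, this shows that least squares over $\Lambda(1)$ is minimax in expectation for every $Q$, with no truncation of the responses.

## 3 Oracle Inequality for the Generalized Simplex

For large $c$ the functions $F_\lambda$ can be much larger than $f$, and the procedure must limit the influence of the noise where this happens. We describe it for $b=1$. In general, divide the responses and base estimates by $b$ and multiply the output by $b$.

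Let $[u]$ be the projection of $u\in\mathbb R$ on $[-1,1]$. Let $\phi$ be the odd function with
$$\phi(u)=u\ \text{ on }[0,1],\qquad \phi(u)=u-\tfrac18(u-1)^2\ \text{ on }[1,5],\qquad \phi(u)=3\ \text{ on }[5,\infty).$$
It is nondecreasing, 1-Lipschitz and bounded by 3. Our loss function is
$$\ell(u,z)=u^2-2|u-\phi(u)|-2z\,\phi(u).$$

Put $B_k=\Lambda(\sqrt k)$ for $1\le k<M$ and $B_M=\mathbb R^M$. Let $k(\lambda)$ be the least $k$ with $\lambda\in B_k$. For $x\ge0$ and $R>0$ set
$$g_{k,m}(x,R)=\min\{k\kappa_mx^2/R,\ x\}\,I\{K_mx^2\ge R\}.$$
Call $R$ *$k$-admissible* for a vector $w\in[0,\infty)^N$ if
$$R\ge K_k\qquad\text{and}\qquad\sum_{i=1}^Ng_{k,m}(w_i,R)\le R\quad\text{for all }k\le m\le M. \tag{3}$$
Let $\Gamma_k(w)$ be the infimum of such $R$. It serves as an empirical version of $n\Psi_n(M,\sqrt k,Q)$.

### 3.1 Aggregation Procedure 2: Adaptive Radius

**Input:** The base estimates and the observations. The universal constant $A$ is specified in Lemma 8.

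**Step 1:** Given $\delta\in\{0,1\}^n$ and $x\in\mathbb R^d$, put $Z_i=2\delta_iY_i$ for $i\le n$, and $(X_{n+1},Z_{n+1})=(x,0)$. Let $\omega=(1\vee|Z_i|)_{i\le n+1}$. Find $\hat\lambda\in\mathbb R^M$ minimizing
$$\sum_{i=1}^{n+1}\ell(F_\lambda(X_i),Z_i)+A\,\Gamma_{k(\lambda)}(\omega), \tag{4}$$
and define the pre-estimate $\widehat G_\delta(x)=[F_{\hat\lambda}(x)]$.

**Step 2:** Return $\widehat F(x)=2^{-n}\sum_\delta\widehat G_\delta(x)$.

The sum in (4) is continuous and coercive in the vector of fitted values, the image of each $B_k$ is closed, and $\Gamma_k$ is nondecreasing in $k$ (Lemma 1). Hence the minimizers form a nonempty closed set. We take the lexicographically first minimizer of least Euclidean norm.

Appending the test point with response zero is an idea of Vovk [27] and Azoury and Warmuth [4]. Exchangeable constructions on a partly labelled sample appear in Catoni [9], and data-dependent complexity penalties in Koltchinskii [14].

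### 3.2 Results

**Theorem 1.** *Assume (A1) and $E|Y|<\infty$. For all $n,M\ge1$, Procedure 2 satisfies, simultaneously for all $c\in[1,\infty]$,*
$$E\|\widehat F-f\|^2\le\inf_{\lambda\in\Lambda(c)}\|F_\lambda-f\|^2+C\,\Psi_n(M,c,Q).$$

**Theorem 2.** *For every $M\ge1$ and $b>0$ there are $M$ functions bounded by $b$ with the following property. For every $n\ge1$, every $c\in[1,\infty]$, every law $Q$ on $[b,\infty)$ with finite mean, and every estimator $\widehat F$,*
$$\sup\Big\{E\|\widehat F-f\|^2-\inf_{\lambda\in\Lambda(c)}\|F_\lambda-f\|^2\Big\}\ge\frac{\Psi_n(M,c,Q)}{40000},$$
*where the supremum is over the laws of $(X,Y)$ with $|f|\le b$ and $|Y|\sim Q$.*

The *optimal remainder* for a class of distributions is the minimax value of the quantity in braces over that class, for the worst family $\mathcal F$ bounded by $b$.

**Corollary 1.** *Let $\bar c=\min\{c,\sqrt M\}$ and $t=\bar c\sqrt n/M$. Under (A1) and each condition below, the optimal remainder has the stated order, and Procedure 2 attains it. The constants depend only on $b$, $L$ and $p$.*

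*(a) If $E\exp(|W|)\le L$ with $L>1$, the order is*
$$\frac Mn\ln^2(et)\quad\text{for }t\ge1,\qquad\qquad 1\wedge\bar c\sqrt{\frac{\ln(e/t)}n}\quad\text{for }t<1.$$

*(b) If $E|Y|^p\le L$ with $p>2$ and $L>0$, the order is $\frac Mn\,t^{4/(p+2)}$ for $t\ge1$, and is as in (a) for $t<1$.*

*(c) If $E|Y|^p\le L$ with $1<p\le2$ and $L>0$, the order is $1\wedge\big(\bar c^{\,2}\ln(eM/\bar c^{\,2})/n\big)^{1-1/p}$.*

Thus for $c=1$ and $M\ge\sqrt n$, any moment above two already gives the Gaussian rate of [25]. For $p\le2$ the change of regime at $M=\sqrt n$ disappears.

**Remark.** For fixed $M$ and $c$, the optimal remainder under (A1) and (A2) is of order $\ln^2n/n$. So the bound in [8, Theorem 1(a)] cannot hold under these conditions alone with constants depending only on $b$, $c$ and $L$. The proof of Lemma 4 there treats a posterior variance evaluated at $X_{k+1}$ as independent of $W_{k+1}$. That step can be justified when (A2) holds conditionally on $X$. The next corollary gives one estimator that improves on their theorem under either reading.

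**Corollary 2.** *Assume (A1), $E|Y|<\infty$ and $n\ge2$, and let $\sigma_\infty^2=\operatorname{ess\,sup}E(\xi^2\mid X)\le\infty$. Run Procedure 2 on the first $\lfloor n/2\rfloor$ observations, once as stated and once with $A=0$. On the remaining observations, apply Procedure 1 to the segment joining the two outputs. For all $c\in[1,\infty]$, the result satisfies (1) with*
$$\psi=C\min\{\Psi_n(M,c,Q),\ \sigma_\infty^2M/n\}.$$

The second term of the minimum is the known rate of [3, 23]. All our bounds are in expectation and use the known value of $b$. The criterion (4) need not be convex, and we make no claim of computational efficiency for Procedure 2.

## 4 Appendix I: Complexity Bounds

By scaling, we take $b=1$ in all three appendices. The $\varepsilon_i$ are independent uniform signs and the $\gamma_i$ are independent standard Gaussian variables. We use two standard facts.

**(F1)** If $\psi_i$ is $w_i$-Lipschitz, and $t_i,q$ are real functions of $\lambda$, then
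$$E\sup_\lambda\Big[\sum_i\varepsilon_i\psi_i(t_i)+q\Big]\le E\sup_\lambda\Big[\sum_i\varepsilon_iw_it_i+q\Big]\le E\sup_\lambda\Big[\sqrt{\pi/2}\sum_i\gamma_iw_it_i+q\Big].$$
The first inequality is the contraction principle in the form given in [21]. The second is Jensen's inequality.

**(F2)** If $G$ is convex and $\rho$-Lipschitz, then $P\{G(\varepsilon)>EG(\varepsilon)+t\}\le\exp(-t^2/(8\rho^2))$ for $t>0$ [7, Theorem 6.10].

### 4.1 Properties of the Penalty

**Lemma 1.** *The function $\Gamma_k$ is finite, symmetric and nondecreasing in each coordinate, and every $R>\Gamma_k(w)$ is $k$-admissible for $w$. For $\beta\ge1$,*
$$\Gamma_k(\beta w)\le\beta^2\Gamma_k(w),\qquad\Gamma_k(w\vee w')\le\Gamma_k(w)+\Gamma_k(w'),$$
$$\max_iw_i\le\Gamma_1(w)\le\dots\le\Gamma_M(w),\qquad\Gamma_k(w)\le k\,\Gamma_1(w).$$

**Proof.** The function $g_{k,m}(x,R)$ is at most $x$, nondecreasing in $x$ and nonincreasing in $R$. Also $g_{k,m}(\beta x,\beta^2R)\le\beta g_{k,m}(x,R)$. These facts give the opening assertions and the first display.

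If $w_i>R\ge K_1$ then $g_{1,1}(w_i,R)=w_i>R$, so $R$ is not 1-admissible. Monotonicity in $k$ follows from $g_{k,m}\le g_{k',m\vee k'}$ for $k\le k'$ and $m\ge k$; when $m<k'$, use $k\kappa_m\le K_m\le K_{k'}$. The last inequality follows from $g_{k,m}(x,kR)\le g_{1,m}(x,R)$ and $K_k\le kK_1$. ∎

### 4.2 Distance to a Polytope

**Lemma 2.** *Let $v$ be an $N\times M$ matrix with columns $v_j$, let $w\in[0,\infty)^N$, and let $z=(w_i\gamma_i)_{i\le N}$. For $\theta>0$ and $s\ge0$ put*
$$\mathcal C_\theta=\{y\in\mathbb R^N:\max_j|\langle y,v_j\rangle|\le\theta\},\qquad V(s)=\max_j\sum_i(w_i^2-s)_+v_{ij}^2 .$$
*Then, with the integrand read as zero where $V(s)=0$,*
$$E\operatorname{dist}^2(z,\mathcal C_\theta)\le2M\int_0^\infty\exp\Big(-\frac{\theta^2}{2V(s)}\Big)ds .$$

The proof adapts the constrained walk of Lovett and Meka [19] by starting the noisiest coordinates first. For equal weights the lemma yields, up to constants, the localized Gaussian width bound of Bellec [6].

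**Proof.** Let $T=\max_iw_i^2$ and let $\Xi$ be a standard Brownian motion in $\mathbb R^N$. For $0\le t\le T$, let $D_t$ be the projection on the coordinates with $w_i^2\ge T-t$. We may take $z=\int_0^TD_t\,d\Xi_t$.

Define $y_0=0$ and $dy_t=(D_t-\Pi_t)\,d\Xi_t$. Here $\Pi_t$ is the orthogonal projection on $\operatorname{span}\{D_tv_j:j\in J_t\}$, and $J_t$ is the set of $j$ such that $|\langle y_s,v_j\rangle|=\theta$ for some $s\le t$. The coefficient changes at no more than $N+M$ stopping times, so the process can be constructed piece by piece.

The matrix $D_t-\Pi_t$ is an orthogonal projection whose range lies in that of $D_t$, and it annihilates $v_j$ for $j\in J_t$. So $\langle y_t,v_j\rangle$ stays constant once it reaches $\pm\theta$, and $y_T\in\mathcal C_\theta$.

The continuous martingale $\langle y_t,v_j\rangle$ has quadratic variation at most $\int_0^t|D_sv_j|^2ds\le V(T-t)$ at time $t$. The exponential martingale inequality gives
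$$P(j\in J_t)\le2\exp\Big(-\frac{\theta^2}{2V(T-t)}\Big).$$
By Itô's isometry,
$$E|z-y_T|^2=\int_0^TE\operatorname{rank}\Pi_t\,dt\le\int_0^T\sum_jP(j\in J_t)\,dt .$$
The substitution $s=T-t$ completes the proof. ∎

We use the lemma through the inequality
$$\langle z,v\mu\rangle\le\theta|\mu|_1+\operatorname{dist}(z,\mathcal C_\theta)\,|v\mu|,\qquad\mu\in\mathbb R^M. \tag{5}$$

### 4.3 Weighted Rademacher Processes

In this subsection $v$ has entries in $[-1,1]$ and $u(\lambda)=v\lambda$. In the applications $v_{ij}=F_j(X_i)$.

**Lemma 3.** *For $w\in[0,\infty)^N$ and $1\le k\le M$,*
$$E\sup_{\lambda\in B_k}\sum_i\varepsilon_iw_i\phi(u_i(\lambda))\le C|w|\sqrt{K_k}.$$

**Proof.** Normalize so that $|w|=1$, and write $|u|_w^2=\sum_iw_i^2u_i^2$.

Suppose $k=M$. As $\phi$ is monotone, the functions $i\mapsto\phi(u_i(\lambda))$ form a VC-subgraph class of index at most $M+2$, bounded by 3. Its covering numbers in $|\cdot|_w$ at radius $3r$, $0<r<1$, are at most $(C/r)^{CM}$ [26, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. Dudley's entropy integral gives the bound $C\sqrt M$.

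Suppose $k<M$. Let $\mathcal N$ consist of the averages of $k$ vectors, with repetition allowed, each of which is zero or $\pm\sqrt k$ times a coordinate vector. Its cardinality is at most $\binom{2M+k}k\le e^{3K_k}$. Each $\lambda\in B_k$ is the mean of a random vector of this type. Averaging $k$ independent copies (Maurey's argument) shows that $|u(\lambda-\lambda')|_w\le1$ for some $\lambda'\in\mathcal N$.

Let $G_{\lambda'}$ be the supremum in the lemma, restricted to $|u(\lambda-\lambda')|_w\le1$. The matrix $\tilde v=(w_iv_{ij})$ has columns of norm at most one. Lemma 2, applied to $\tilde v$ with unit weights and $\theta^2=2\kappa_k$, gives $E\operatorname{dist}^2(\gamma,\mathcal C_\theta)\le2Me^{-\kappa_k}\le k$. By (F1) and (5),
$$EG_{\lambda'}\le\sqrt{\pi/2}\,\big(2\sqrt k\,\theta+\sqrt k\big)\le C\sqrt{K_k}.$$
Each $G_{\lambda'}$ is convex and 3-Lipschitz in $\varepsilon$. By (F2) and a union bound, $E\max_{\lambda'\in\mathcal N}G_{\lambda'}\le C\sqrt{K_k}$. ∎

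**Lemma 4.** *There is a universal constant $C_0$ with the following property. Fix $\lambda^*\in\mathbb R^M$, and put $k^*=k(\lambda^*)$ and $\Delta(\lambda)=|u(\lambda-\lambda^*)|$. If $\psi_i$ is $w_i$-Lipschitz and*
$$T(\lambda)=\sum_i\varepsilon_i\big[\psi_i(\phi(u_i(\lambda)))-\psi_i(\phi(u_i(\lambda^*)))\big],$$
*then*
$$E\sup_{\lambda\in\mathbb R^M}\big[T(\lambda)-\Delta(\lambda)^2-C_0\Gamma_{k(\lambda)}(w)\big]\le C_0\Gamma_{k^*}(w).$$

**Proof.** By (F1) we may assume $\psi_i(t)=w_it$. Fix $k\ge k^*$ and a $k$-admissible $R$. Put $\sigma_m^2=R/K_m$, and note that $\sigma_k\ge1$. Write $T=T_1+T_2+T_3$ according to the index sets
$$I_1=\{i:w_i<\sigma_k\},\qquad I_2=\{i:\sigma_k\le w_i<\sigma_k^2\},\qquad I_3=\{i:w_i\ge\sigma_k^2\}.$$

*Large and intermediate weights.* Condition (3) with $m=k$ gives $\sum_{I_3}w_i\le R$ and $\sum_{I_2}w_i^2\le R^2/K_k$. So $T_3\le6R$. The variable $\sup_{B_k}T_2$ has mean at most $CR$ by Lemma 3, and it is convex and $6R/\sqrt{K_k}$-Lipschitz. Hence
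$$P\{\sup_{B_k}T_2>(C+t)R\}\le e^{-t^2K_k/288}. \tag{6}$$

*Small weights.* We claim that, for a universal $C_1$,
$$E\sup_{B_k}\,[T_1-\Delta^2/4]\le C_1R. \tag{7}$$
Let $z_i=w_i\gamma_iI\{i\in I_1\}$. By (F1), the left side of (7) is at most
$$E\sup_{\mu\in B_k-\lambda^*}\big[\sqrt{\pi/2}\,\langle z,v\mu\rangle-|v\mu|^2/4\big].$$
If $k=M$, projecting $z$ on the range of $v$ bounds this by $(\pi/2)M\sigma_M^2=(\pi/2)R$.

If $k<M$, then $|\mu|_1\le2\sqrt k$. We apply Lemma 2 to $z$ with $\theta=2R/\sqrt k$. For $i\in I_1$ and $m\ge k$ we have $k\kappa_mw_i^2/R\le w_i^2/\sigma_k^2\le w_i$. Therefore (3) gives
$$V(s)\le\sum_{i\in I_1}w_i^2I\{w_i\ge\sigma_m\}\le\frac{R^2}{k\kappa_m}\qquad\text{for }s\ge\sigma_m^2 .$$
The integrand in Lemma 2 is thus at most $e^{-2\kappa_m}=(m/(eM))^2$ for $s\ge\sigma_m^2$, and it vanishes for $s\ge\sigma_k^2$. Since $K_m-K_{m-1}\le\kappa_m$, we have $\sigma_{m-1}^2-\sigma_m^2\le R/(mK_{m-1})\le2R/m^2$. It follows that
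$$E\operatorname{dist}^2(z,\mathcal C_\theta)\le2M\Big(\frac RM+\sum_{m=k+1}^M\frac{2R}{e^2M^2}\Big)\le3R .$$
By (5), the supremum is at most $4\sqrt{\pi/2}\,R+(\pi/2)\operatorname{dist}^2(z,\mathcal C_\theta)$. This proves (7).

For $t\ge4C_1$ let $G=\sup_{B_k}T_1/(tR+\Delta^2)$. The supremum in (7) is nonnegative because $\lambda^*\in B_k$, so $EG\le1/4+C_1/t\le1/2$. Moreover $G$ is convex in $\varepsilon$, with Lipschitz constant at most
$$\sup_{\Delta\ge0}\frac{\sigma_k\Delta}{tR+\Delta^2}=\frac1{2\sqrt{tK_k}} .$$
By (F2),
$$P\{\sup_{B_k}[T_1-\Delta^2]>tR\}\le P\{G>1\}\le e^{-tK_k/8}. \tag{8}$$

*Summation over $k$.* Let $U_k=\sup_{B_k}[T-\Delta^2]$. By (6), (8) and $K_k\ge k$, we have $P\{U_k>(C+2t)R\}\le2e^{-tk/8}$ for $t\ge36\vee4C_1$. Integrating and letting $R\downarrow\Gamma_k(w)$ gives, for a universal $C_2$,
$$E\big(U_k-C_2\Gamma_k(w)\big)_+\le32e^{-k}\Gamma_k(w)\le32ke^{-k}\Gamma_1(w).$$
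If $C_0\ge C_2$, the supremum in the lemma is at most
$$C_2\Gamma_{k^*}(w)+\sum_{k\ge k^*}\big(U_k-C_2\Gamma_k(w)\big)_+ .$$
Since $\sum_kke^{-k}<1$, the choice $C_0=C_2+32$ works. ∎

We also record a simpler bound. If $\Pi$ is the orthogonal projection on the range of $v$, then (F1) gives
$$E\sup_\lambda\,[T(\lambda)-\Delta(\lambda)^2]\le\tfrac14\sum_i\Pi_{ii}w_i^2,\qquad\text{where }\sum_i\Pi_{ii}\le M. \tag{9}$$

### 4.4 The Expected Penalty

**Lemma 5.** *Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ be an i.i.d. sample from $Q$, with $N\le2n$. If $\Psi=\Psi_n(M,\sqrt k,Q)<1/2$, then $E\Gamma_k(\boldsymbol\xi)\le24n\Psi$.*

**Proof.** Put $r=2\Psi\in(0,1)$, $R=nr$ and $\sigma_m^2=R/K_m$. Let $m_1=\min\{M,\lfloor k/r\rfloor\}\ge k$. For $m\ge k$ we have $a_m^2=k/m$ and
$$g_m(x):=g_{k,m}(x,R)=\min\{a_m^2x^2/\sigma_m^2,\ x\}\,I\{x\ge\sigma_m\}.$$
The ratio $a_m^2/\sigma_m^2=k\kappa_m/R$ decreases in $m$.

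Let $k\le m\le m_1$, so that $H(a_m,1)\ge a_m^2\ge r>\Psi$. Taking $\sigma=1$ in (2) shows that $K_m/n<r$. Hence $\sigma_m>1$ and $R\ge K_k$. Taking $\sigma=\sigma_m$ then shows that $H(a_m,\sigma_m)\le r$. In particular $Eg_k(\xi)\le r$.

For the same $m$ we have $g_m\le g_k+q_m$, where
$$q_m(x)=(a_mx/\sigma_m)^2I\{\sigma_m\le x<\sigma_k\}\in[0,1].$$
Since $q_m(x)\le\sqrt{q_m(x)}\le a_mx$, we get $Eq_m(\xi)\le H(a_m,\sigma_m)\le r$. Therefore
$$E\max_{k\le m\le m_1}\sum_iq_m(\xi_i)\le\ln\sum_mE\exp\Big(\sum_iq_m(\xi_i)\Big)\le\ln M+(e-1)Nr .$$

For $m_1<m\le M$, treating $x\ge\sigma_{m_1}$ and $x<\sigma_{m_1}$ separately gives $g_m\le g_{m_1}+a_{m_1}^2\le g_{m_1}+2r$.

Let $U=\max_{k\le m\le M}\sum_ig_m(\xi_i)$. As $\ln M\le K_k\le R$, these bounds give $EU\le R+(e+2)Nr\le11R$. The number $R\vee U$ is $k$-admissible for $\boldsymbol\xi$, so $E\Gamma_k(\boldsymbol\xi)\le12R$. ∎

### 4.5 Proof of Proposition 1

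The risk is at most 4, so we may assume $\Psi_n(M,1,Q)<1/2$. We use the offset symmetrization of Liang, Rakhlin and Sridharan [18].

Let $\lambda^*$ minimize $\|F_\lambda-f\|$ over $\Lambda$, and put
$$h_\lambda=F_\lambda^2-F_{\lambda^*}^2-2Y(F_\lambda-F_{\lambda^*}),\qquad d_\lambda=(F_\lambda-F_{\lambda^*})^2 .$$
Write $P$ and $P_n$ for the population and empirical means. The excess risk is $Ph_{\hat\lambda}$. Convexity of $\Lambda$ gives $Ph_{\hat\lambda}\ge Pd_{\hat\lambda}$ and $P_nh_{\hat\lambda}\le-P_nd_{\hat\lambda}$. Hence
$$Ph_{\hat\lambda}\le2(P-P_n)h_{\hat\lambda}-(P+P_n)d_{\hat\lambda}.$$
Take the supremum over $\Lambda$, replace $P$ by an independent empirical mean using Jensen's inequality, and swap observations between the two samples at random. This yields
$$EPh_{\hat\lambda}\le\frac2nE\sup_{\lambda\in\Lambda}\Big[2\sum_i\varepsilon_ih_\lambda(X_i,Y_i)-\Delta(\lambda)^2\Big]. \tag{10}$$
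On $\Lambda$ we have $k(\lambda)=1$ and $\phi(F_\lambda)=F_\lambda$. The map $t\mapsto2([t]^2-2Y_i[t])$ is $8\xi_i$-Lipschitz. By Lemmas 4 and 1, the right side of (10) is at most $CE\Gamma_1(\boldsymbol\xi)/n$. Lemma 5 completes the proof. ∎

## 5 Appendix II: Proof of Theorem 1

Let $N=n+1$. Take i.i.d. triples $(X_i,Y_i,\delta_i)$, $i\le N$, with $\delta_i$ uniform on $\{0,1\}$ and independent of $(X_i,Y_i)$. Put $Z_i=2\delta_iY_i$, $\omega_i=1\vee|Z_i|$, $\xi_i=1\vee|Y_i|$ and $f_i=f(X_i)$. Let $\hat\lambda$ minimize (4) for these $N$ pairs $(X_i,Z_i)$.

Fix $\lambda^*\in\mathbb R^M$, and define $u$, $\Delta$ and $k^*$ as in Section 4.3. Set
$$e_i(\lambda)=([u_i(\lambda)]-f_i)^2,\qquad\operatorname{pen}(\lambda)=A\Gamma_{k(\lambda)}(\omega),$$
$$S(\lambda)=2\sum_i(Z_i-f_i)\big(\phi(u_i(\lambda))-\phi(u_i(\lambda^*))\big),\qquad S'(\lambda)=\sum_i(1-2\delta_i)\big(e_i(\lambda)-e_i(\lambda^*)\big).$$
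For a function $T$ of $\lambda$, write
$$\Theta(T)=\sup_\lambda\big[T(\lambda)-\Delta(\lambda)^2/24-\operatorname{pen}(\lambda)/6\big].$$
We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 6.** $\displaystyle N\,E\|\widehat F-f\|^2\le E\sum_i2(1-\delta_i)e_i(\hat\lambda)$.

**Lemma 7.** *For every $A\ge0$,*
$$\begin{aligned}\sum_i2(1-\delta_i)e_i(\hat\lambda)\le{}&\sum_i(u_i(\lambda^*)-f_i)^2+\sum_i(1-2\delta_i)e_i(\lambda^*)\\&+\Theta(\tfrac32S)+\Theta(-S)+\Theta(S')+2\operatorname{pen}(\lambda^*).\end{aligned}$$

**Lemma 8.** *If $A=144^2C_0$, each of $\Theta(\frac32S)$, $\Theta(-S)$ and $\Theta(S')$ has expectation at most $CE\Gamma_{k^*}(\boldsymbol\xi)$.*

**Proof of Theorem 1.** Let $k=\min\{\lceil c^2\rceil,M\}$. Then $\Lambda(c)\subseteq B_k$ and $\Psi_n(M,\sqrt k,Q)\le2\Psi_n(M,c,Q)$. The risk is at most 4, so we may assume $\Psi_n(M,\sqrt k,Q)<1/2$.

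Let $\lambda^*\in\Lambda(c)$, so that $k^*\le k$. The second sum on the right in Lemma 7 has mean zero. Since $\omega_i\le2\xi_i$, Lemma 1 gives $\operatorname{pen}(\lambda^*)\le4A\Gamma_k(\boldsymbol\xi)$. Lemmas 6, 7 and 8 now yield
$$E\|\widehat F-f\|^2\le\|F_{\lambda^*}-f\|^2+CE\Gamma_k(\boldsymbol\xi)/N .$$
Apply Lemma 5 and take the infimum over $\lambda^*$. ∎

**Proof of Lemma 6.** On the event $\delta_N=0$ we have $[F_{\hat\lambda}(X_N)]=\widehat G_{(\delta_1,\dots,\delta_n)}(X_N)$. By Jensen's inequality,
$$E\|\widehat F-f\|^2\le E[e_N(\hat\lambda)\mid\delta_N=0]=E[2(1-\delta_N)e_N(\hat\lambda)].$$
The vector $\hat\lambda$ is a symmetric function of the $N$ triples, so the last expectation is the same for every index. ∎

**Proof of Lemma 7.** We first check that, for $|z|\le1$,
$$u\mapsto\ell(u,z)-u^2/2\ \text{ is convex},\qquad([u]-z)^2\le\ell(u,z)+z^2\le(u-z)^2. \tag{11}$$
The function $\ell(\cdot,z)$ is continuously differentiable. Its second derivative is $2-(1\mp z)/2\ge1$ when $\pm u\in(1,5)$, and is 2 when $|u|<1$ or $|u|>5$. This gives the convexity. The upper bound follows from
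$$\ell(u,z)+z^2=(u-z)^2-2|u-\phi(u)|+2z(u-\phi(u)).$$
The lower bound is an equality on $[-1,1]$. It extends to all $u$ because the convex function $\ell(\cdot,z)$ has its minimum at $z\in[-1,1]$.

Put $D(\lambda)=\sum_i(\ell(u_i(\lambda),f_i)+f_i^2)$. Up to a term free of $\lambda$, the criterion (4) equals $D-S+\operatorname{pen}$. Comparing $\hat\lambda$ with $\lambda^*$ gives
$$D(\hat\lambda)-D(\lambda^*)\le S(\hat\lambda)+\operatorname{pen}(\lambda^*)-\operatorname{pen}(\hat\lambda). \tag{12}$$
In the spirit of Audibert's star algorithm [1], we also compare with the midpoint $\bar\lambda=(\hat\lambda+\lambda^*)/2$. The sets $B_k$ are convex and nested, so
$$\operatorname{pen}(\bar\lambda)\le\operatorname{pen}(\hat\lambda)+\operatorname{pen}(\lambda^*). \tag{13}$$
By (11), $D(\bar\lambda)\le\frac12D(\hat\lambda)+\frac12D(\lambda^*)-\frac18\Delta(\hat\lambda)^2$. Optimality of $\hat\lambda$ therefore gives
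$$D(\hat\lambda)-D(\lambda^*)\le2S(\hat\lambda)-2S(\bar\lambda)-\tfrac14\Delta(\hat\lambda)^2+2\operatorname{pen}(\lambda^*).$$
Averaging this with (12), we obtain
$$D(\hat\lambda)-D(\lambda^*)\le\tfrac32S(\hat\lambda)-S(\bar\lambda)-\tfrac18\Delta(\hat\lambda)^2-\tfrac12\operatorname{pen}(\hat\lambda)+\tfrac32\operatorname{pen}(\lambda^*).$$
Add $S'(\hat\lambda)$ to both sides, and split each of the terms $\frac18\Delta(\hat\lambda)^2$ and $\frac12\operatorname{pen}(\hat\lambda)$ into three equal parts. Using (13) and $\Delta(\bar\lambda)\le\Delta(\hat\lambda)$, we get
$$D(\hat\lambda)+S'(\hat\lambda)\le D(\lambda^*)+\Theta(\tfrac32S)+\Theta(-S)+\Theta(S')+2\operatorname{pen}(\lambda^*).$$
The lemma follows from the two bounds in (11) and the identity
$$\sum_i2(1-\delta_i)e_i(\hat\lambda)=\sum_ie_i(\hat\lambda)+S'(\hat\lambda)+\sum_i(1-2\delta_i)e_i(\lambda^*).\qquad∎$$

**Proof of Lemma 8.** We condition on $X_1,\dots,X_N$.

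Consider $S'$. The variables $1-2\delta_i$ are independent uniform signs, and $e_i(\lambda)$ is a 4-Lipschitz function of $\phi(u_i(\lambda))$ because $[\phi(u)]=[u]$. With $\mathbf 1$ the vector of ones,
$$4A\Gamma_k(\omega)\ge4A\Gamma_k(\mathbf 1)\ge C_0\Gamma_k(96\cdot\mathbf 1).$$
Lemma 4 gives $24E\Theta(S')\le C_0\Gamma_{k^*}(96\cdot\mathbf 1)\le C\Gamma_{k^*}(\mathbf 1)$. This suffices, since $\xi_i\ge1$.

Now consider $\beta S$ with $\beta\in\{3/2,-1\}$. The $Z_i$ are conditionally independent with means $f_i$. Let $(Z_i')$ be a conditionally independent copy. By Jensen's inequality, replacing $Z_i-f_i$ by $Z_i-Z_i'$ in $S$ can only increase $E\Theta(\beta S)$. The penalty still depends on $(Z_i)$ alone, and we must show that it also controls $(Z_i')$.

Condition on the unordered pairs $\{Z_i,Z_i'\}=\{z_i^+,z_i^-\}$, labelled so that $\zeta_i:=|z_i^+|\ge|z_i^-|$. Then $Z_i-Z_i'=\varepsilon_i(z_i^+-z_i^-)$ for independent uniform signs $\varepsilon_i$, and $\omega_i\ge\zeta_i$ whenever $\varepsilon_i=1$. Relabel the indices so that $\zeta_1\ge\dots\ge\zeta_N$.

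Let $\tau$ be the largest $j$ such that fewer than $j/4$ of $\varepsilon_1,\dots,\varepsilon_j$ equal 1, with $\tau=0$ if there is none. Hoeffding's inequality gives $E\tau\le\sum_jje^{-j/8}\le C$. For every nondecreasing $g\ge0$,
$$\sum_{i>\tau}g(\zeta_i)\le4\sum_ig(\omega_i). \tag{14}$$
To see this, note that for each $s\ge0$ the set $\{i:g(\zeta_i)>s\}$ has the form $\{1,\dots,j\}$. If $j\le\tau$, it contains no index $i>\tau$. If $j>\tau$, at least $j/4$ indices satisfy $g(\omega_i)>s$. Integrating over $s$ gives (14).

By (14) and $g_{k,m}(x,R)\le x$, if $R$ is $k$-admissible for $\omega$ then $4R+\tau\zeta_1$ is $k$-admissible for $\zeta$. So, for all $k$ at once,
$$4\Gamma_k(\omega)\ge\Gamma_k(\zeta)-\tau\zeta_1 .$$
Insert this bound in the symmetrized version of $24\,\Theta(\beta S)$. The multipliers $48\beta(z_i^+-z_i^-)$ are at most $144\zeta_i$ in absolute value, and $A\Gamma_k(\zeta)\ge C_0\Gamma_k(144\zeta)$. By Lemma 4, the conditional expectation is at most
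$$A\Gamma_{k^*}(\zeta)+A\zeta_1E\tau\le C\Gamma_{k^*}(\zeta),$$
where we used $\zeta_1\le\Gamma_1(\zeta)$. Finally, $\zeta_i\le\omega_i\vee|Z_i'|$, so Lemma 1 gives $E\Gamma_{k^*}(\zeta)\le2E\Gamma_{k^*}(\omega)\le8E\Gamma_{k^*}(\boldsymbol\xi)$. ∎

## 6 Appendix III: Proofs of Theorem 2 and the Corollaries

**Proof of Theorem 2.** Identify $\{0,1\}\times\{-1,1\}^M$ with a finite subset of $\mathbb R^d$. Write $X=(S,U)$ and let $F_j(X)=SU_j$, with $F_j=0$ off this subset. Fix $m$ and $\sigma\ge1$, and put
$$a=a_m,\qquad H=H(a,\sigma),\qquad\rho=\min\{a^2,\ \sigma^2K_m/n,\ H\}.$$
It suffices to prove the lower bound $\rho/40000$ when $\rho>0$.

*The noise.* Let $r(x)=\min\{ax/\sigma^2,1\}I\{x\ge\sigma\}$, so that $E[a\xi r(\xi)]=H$. Note that $r(x)^2\le axr(x)/\sigma^2$, and that $axr(x)\ge a^2$ for $x\ge\sigma$. Let $T$ be the product of $r(\xi)$ and an independent Bernoulli variable with mean $\rho/H$. Then
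$$E[\xi T]=\rho/a,\qquad ET^2\le\rho/\sigma^2\le K_m/n,\qquad P(T>0)\le\rho/a^2\le1 .$$
Using extra randomization, choose $S\in\{0,1\}$ with $S=1$ on $\{T>0\}$ and $P(S=1)=\rho/a^2$. Then $E(\xi T\mid S)=aS$. Let $U$ be uniform and independent of $(\xi,T,S)$.

Given $g:\{-1,1\}^M\to[-\frac12,\frac12]$, let $Y=\pm\xi$ with conditional probabilities $(1\pm Tg(U))/2$, and let $P_g$ be the law of $(X,Y)$. Under $P_g$ we have $|Y|\sim Q$ and $f(X)=aSg(U)$. Bounding the divergence between the conditional laws of the sign by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_g^n,P_{g'}^n)\le\tfrac43K_m\,E(g(U)-g'(U))^2. \tag{15}$$

*The hypotheses.* Take $m$ disjoint blocks of $\lfloor M/m\rfloor$ coordinates. Consider the vectors $s\in\{0,\pm1\}^M$ with exactly one nonzero entry in each block and none elsewhere. They are words of length $m$ over an alphabet of size $q=2\lfloor M/m\rfloor\ge\max\{2,M/m\}$.

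By Chernoff's bound, the proportion of words that differ from a given word in at most $m/4$ blocks is at most $\exp(-m\,\mathrm{kl}(\frac34,\frac1q))$, where kl is the binary divergence. We have $\mathrm{kl}(\frac34,\frac12)>0.13$ and $\mathrm{kl}(\frac34,\frac1q)\ge\frac34\ln q-0.57$. Hence $\mathrm{kl}(\frac34,\frac1q)\ge\frac16\ln q\ge\kappa_m/18$ for all even $q$. A greedy construction gives a set $\mathcal S$ of at least $e^{K_m/18}>1$ words, any two of which differ in more than $m/4$ blocks.

Let $G_s=\langle s,U\rangle/\sqrt m$. Then $EG_s^4\le3$, and $\frac12\le E(G_s-G_{s'})^2\le4$ for distinct $s,s'\in\mathcal S$. Let $g_s$ be the projection of $G_s/20$ on $[-\frac12,\frac12]$, and let $f_s=aSg_s$. The vector $\lambda_s=as/(20\sqrt m)$ lies in $\Lambda(c)$, and $F_{\lambda_s}=aSG_s/20$. Put $\eta^2=\rho/400$. Since $(|x|-10)_+\le x^2/40$,
$$\|f_s-F_{\lambda_s}\|^2\le\frac{3\eta^2}{1600},\qquad\|f_s-f_{s'}\|\ge\Big(\frac1{\sqrt2}-\frac{\sqrt3}{20}\Big)\eta>0.6\,\eta .$$
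By (15), the pairwise divergences of the $n$-sample laws are at most $K_m/75$.

*Conclusion.* Birgé's lemma [20, Corollary 2.18] states the following. If $J\ge2$ laws $P_1,\dots,P_J$ have pairwise divergences at most $\bar K$, and $A_1,\dots,A_J$ are disjoint events, then
$$\min_jP_j(A_j)\le\max\{2e/(2e+1),\ \bar K/\ln J\}.$$
The events $\{\|\widehat F-f_s\|\le0.3\eta\}$ are disjoint. So for some $s$, the corresponding event has probability less than $0.85$ under $P^n_{g_s}$. For this $s$,
$$E\|\widehat F-f_s\|^2-\|F_{\lambda_s}-f_s\|^2\ge\Big(0.15\cdot0.09-\frac3{1600}\Big)\eta^2\ge\frac\rho{40000}.\qquad∎$$

**Proof of Corollary 1.** Constants may now depend on $b$, $L$ and $p$. Replacing $\bar c$ by $\sqrt k$, where $k=\lceil\bar c^{\,2}\rceil$, changes $\Psi_n$ and the stated rates by bounded factors. So we take $c=\sqrt k$. Only the terms $m\ge k$ matter in (2), and for them $a_m^2=k/m$. Put $\epsilon_m=K_m/n$ and $x_m=a_m^2/\epsilon_m$.

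For the lower bounds it is enough to exhibit laws $Q$ with $Ee^{\xi/2}\le C$ in case (a), or $E\xi^p\le C$ in cases (b) and (c). Indeed, multiplying the responses and base estimates of Theorem 2 by a small constant then puts the distributions in the required class.

*(a) and (b).* Let $\chi(x)=\ln^2(ex)$ in case (a) and $\chi(x)=x^{2/(p+2)}$ in case (b). We claim that the supremum over the class of the $m$th term of (2) has order
$$J_m=a_m^2\ \text{ if }x_m\le1,\qquad J_m=\epsilon_m\chi(x_m)\ \text{ if }x_m>1 .$$
For $x_m\le1$ this follows by taking $\sigma=1$.

Let $x_m>1$. We have $H(a,\sigma)\le Ca^2e^{-\sigma/C}$ in case (a) and $H(a,\sigma)\le Ca^2\sigma^{-p}$ in case (b). So $H(a_m,\sigma)\le CJ_m$ once $\sigma^2$ exceeds a large multiple of $\chi(x_m)$, and $\sigma^2\epsilon_m\le CJ_m$ otherwise.

Conversely, let $\sigma^2=\chi(x_m)$, and let $\xi=\sigma$ with probability $\chi(x_m)/(2x_m)\le1$ and $\xi=1$ otherwise. This law satisfies the required moment bound, and all three terms in (2) are at least $J_m/2$. The claim follows.

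It remains to maximize $J_m$. With $y=M/m$ we have
$$x_m=\frac{t^2y^2}{\ln(ey)}\ge t^2y,\qquad J_m=\sqrt{\frac{k\ln(ey)}n}\;h(x_m),$$
where $h(x)=\sqrt x$ for $x\le1$ and $h(x)=\chi(x)/\sqrt x$ for $x\ge1$. There is $\alpha>0$ such that $h(x')\le Ch(x)(x/x')^\alpha$ for $x'\ge x\ge1$.

If $t\ge1$, then $x_M=t^2$ and $J_m\le CJ_M\,y^{-\alpha}\sqrt{\ln(ey)}\le CJ_M$. Here $J_M=(M/n)\chi(t^2)$, as stated.

If $t<1$, then $\ln(ey)\le2\ln(e/t)(1+\ln_+x_m)$, and the function $h(x)\sqrt{1+\ln_+x}$ is bounded. Together with $J_m\le Ca_m^2\le C$, this gives the upper bound. For the lower bound, $J_k=1$ if $x_k\le1$. Otherwise take the first $m>k$ with $x_m\le1$, which exists since $x_M<1$. Then $x_m\ge x_{m-1}/4>1/4$, so $y\ge1/(2t)$ and $\ln(ey)\ge\frac12\ln(e/t)$. Hence $J_m\ge\sqrt{k\ln(e/t)/(8n)}$.

*(c).* Since $\min\{y^2,y\}\le y^p$ for $y\ge0$, we have $H(a,\sigma)\le Ca^p\sigma^{2-2p}$. Therefore
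$$\min\{\sigma^2\epsilon_m,H(a_m,\sigma)\}\le(\sigma^2\epsilon_m)^{1-1/p}H(a_m,\sigma)^{1/p}\le Ca_m\epsilon_m^{1-1/p}.$$
As $1-1/p\le1/2$, the right side is largest at $m=k$. Together with $\Psi_n\le1$, this gives the upper bound.

If $\epsilon_k\ge1$, the lower bound follows by taking $m=k$ and $\sigma=1$. Otherwise let $\xi=\epsilon_k^{-1/p}$ with probability $\epsilon_k$, and $\xi=1$ with the remaining probability. Then $E\xi^p\le2$. For $m=k$ and $\sigma^2=\epsilon_k^{-1/p}$, all three terms in (2) are at least $\epsilon_k^{1-1/p}$. ∎

**Proof of Corollary 2.** Each half has at least $n/3$ observations. By Theorem 1, the first output satisfies (1) with remainder $C\Psi_n(M,c,Q)$.

Lemmas 6 and 7 also hold with $A=0$. In that case, symmetrize as in Lemma 8 and use (9) in place of Lemma 4. Since $E(\zeta_i^2\mid X_1,\dots,X_N)\le4\sigma_\infty^2$ and $\sigma_\infty\ge1$, each of the three terms $\Theta$ has expectation at most $C\sigma_\infty^2M$. So the second output satisfies (1) with remainder $C\sigma_\infty^2M/n$.

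Given the first half, the two outputs are fixed functions bounded by one. By Proposition 1, and by (10) combined with (9), aggregating them costs at most $C\min\{\Psi_n(2,1,Q),\sigma_\infty^2/n\}$. Comparison with the term $m=1$ of (2) gives $\Psi_n(2,1,Q)\le2\Psi_n(M,c,Q)$, and the corollary follows. ∎
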